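# What it costs to change the noise: Sharp guarantees on score approximation for linear forward processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoising diffusion model depends on a choice of forward process. We determine how much this choice can affect the accuracy with which a neural network approximates the score. To each ordered pair of linear forward processes we attach an explicit log-determinant quantity, the *price* of passing from the first to the second. Every score network for the first process can be converted into one for the second whose Kullback–Leibler error is larger by at most the price plus $\epsilon d$. The conversion assumes only a second-moment bound on the target. For schedules of bounded speed, the number of copies of the network that it uses does not depend on the dimension $d$.

If one-way functions exist, the price is exact. For any two processes acting on a fixed number of channels or frequency bands, there is a target whose score can be approximated to inverse-polynomial error under the first, while every polynomial-size network pays the full price, up to $\epsilon d$, under the second. One-way functions are also necessary for such a gap. The price has a closed form for commuting schedules, and it vanishes only when the two processes agree up to a change of time and coordinates.

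## 1 Introduction

Let $\pi$ be a probability distribution on $\mathbb R^d$, to be noised by a linear SDE
$$\mathrm dx_u=F_ux_u\,\mathrm du+G_u\,\mathrm dB_u. \tag{1}$$
Any such process that forgets its starting point gives a generative model for $\pi$ once its score is known. With exact scores, all these models produce the same distribution. With neural networks they need not, because one score may be harder to approximate than another.

Reu et al. (2024) raised this question for two processes. They carried the approximation theorem of Tzen and Raginsky (2019) from the Föllmer drift to the Ornstein–Uhlenbeck (OU) process. From covering numbers and experiments, they conjectured that the OU score needs fewer parameters than the score of pinned Brownian motion (PBM). This particular pair is related by a scalar rescaling, so it falls under the invariance theorem of Kingma et al. (2021); see Section 3.1.

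The invariance is lost when different directions are noised at different rates. This happens in blurring diffusion (Hoogeboom and Salimans, 2023) and with learned matrix-valued schedules (Sahoo et al., 2024; Liu et al., 2026), which bring measurable gains. We find the largest possible size of such a gain for linear processes. Our contributions are the following.

- We define a price $\mathcal D$ between linear forward processes and convert any score network from one process to another at that price (Theorem 3.2). The schedules need not commute.
- We prove that no polynomial-size network can do better in the worst case (Theorems 3.3 and 3.5). The proof assumes one-way functions, and this assumption cannot be removed (Proposition 3.6).
- We evaluate the price (Section 4). For example, let the data be resolved to signal-to-noise ratio $T$. Replacing white noise by noise with covariance eigenvalues $\lambda_1,\dots,\lambda_d$ has price
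$$\frac12\ln(1+T)\sum_{i=1}^d\frac{\sqrt{\lambda_{\max}}-\sqrt{\lambda_i}}{\sqrt{\lambda_{\max}}+\sqrt{\lambda_i}}.$$

Among related works, Sahoo et al. (2024) observe that the variational bound is a path-dependent line integral, and Pang et al. (2026) analyze discretization for matrix-valued schedules. The closest hardness result is that of Gupta et al. (2024). They store the input and the output of a one-way function at different noise scales, which makes isotropic scores easy and inpainting hard. Our targets build on that idea. Bruna and Han (2024) and Montanari and Vu (2025) give other obstructions to posterior sampling and diffusion sampling. Kim et al. (2025) and Finzi et al. (2026) show that the order of generation matters to computationally bounded models. These works establish that gaps exist. To our knowledge, none determines the gap between two prescribed processes or proves a matching upper bound.

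## 2 Background - Linear Diffusions and Gaussian Channels

Write $d=kn$ and view $x\in\mathbb R^d$ as $n$ *letters* $x_a\in\mathbb R^k$. A $k\times k$ matrix acts on every letter, and $\|x\|_Q^2=\sum_a x_a^\top Qx_a$. Taking $n=1$ allows arbitrary coefficients in (1). Fixing $k$ describes processes that distinguish a fixed number of channels or frequency bands. A target $X\sim\pi$ is *normalized* if $\frac1n\sum_a\mathbb E X_aX_a^\top\preceq I$.

### 2.1 Forward processes as curves

We resolve the data to finite precision by starting (1) from $x_0=X+T^{-1/2}Z$, where $Z$ is standard Gaussian and $T\ge1$ is fixed. Let $E_u$ be the fundamental matrix of the drift. Then $E_u^{-1}x_u$ is $X$ plus Gaussian noise of covariance $T^{-1}I+A_u$, where
$$A_u=\int_0^uE_v^{-1}G_vG_v^\top E_v^{-\top}\,\mathrm dv.$$
We assume that $\lambda_{\min}(A_u)\to\infty$ at the end of the process. With $Q=(T^{-1}I+A_u)^{-1}$, the vector $QE_u^{-1}x_u$ has the form
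$$Y_Q=QX+Z_Q,\qquad Z_Q\sim\mathcal N(0,Q).$$
In the direction of generation, $Q$ increases from $0$ to $TI$. We parametrize it by its trace.

**Definition 2.1.** A *signal-to-noise (SNR) curve* is a nondecreasing path $(\Gamma_t)_{0\le t\le T}$ of positive semidefinite $k\times k$ matrices with $\Gamma_0=0$, $\Gamma_T=TI$ and $\operatorname{tr}\Gamma_t=kt$.

Such a curve is Lipschitz, with $\dot\Gamma_t\preceq\rho I$ for some $\rho\in[1,k]$.

### 2.2 Score error

Let $m_t(y)=\mathbb E[X\mid Y_{\Gamma_t}=y]$. The score of $z=E_u^{-1}x_u$ is $Q(m_t(Qz)-z)$, with $Q=\Gamma_t$. Approximating the score is therefore the same as approximating the *denoiser* $m$. Since $\mathrm dQ=-Q\,\mathrm dA\,Q$, the likelihood-weighted score error and the training loss of an approximation $\hat m$ are
$$\mathcal E_\Gamma(\hat m)=\frac12\int_0^T\mathbb E\|(m_t-\hat m_t)(Y_{\Gamma_t})\|^2_{\dot\Gamma_t}\mathrm dt,\qquad \mathcal L_\Gamma(\hat m)=\frac12\int_0^T\mathbb E\|X-\hat m_t(Y_{\Gamma_t})\|^2_{\dot\Gamma_t}\mathrm dt.$$
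By Girsanov's theorem, $\mathcal E_\Gamma$ is the KL divergence between the exact and approximate reversals. It bounds the KL error of the generated distribution (Song et al., 2021).

**Lemma 2.2** (Duncan, 1970; Verdú, 2010; Weissman, 2010).

(a) If $\pi$ has a second moment, then $\frac12\int_0^t\mathbb E\|X-m_u\|^2_{\dot\Gamma_u}\mathrm du=I(X;Y_{\Gamma_t})$.

(b) If $\pi,\tilde\pi$ have bounded support and denoisers $m,\tilde m$, then
$$\frac12\int_0^t\mathbb E_\pi\|m_u-\tilde m_u\|^2_{\dot\Gamma_u}\mathrm du=\mathrm{KL}(\mathrm{Law}_\pi Y_{\Gamma_t}\,\|\,\mathrm{Law}_{\tilde\pi}Y_{\Gamma_t}).$$

These are the usual identities for the channel $\mathrm dY=\dot\Gamma X\mathrm dt+\dot\Gamma^{1/2}\mathrm dB$, whose endpoint is sufficient for $X$. Part (a) gives
$$\mathcal L_\Gamma(\hat m)=I(X;Y_{TI})+\mathcal E_\Gamma(\hat m). \tag{2}$$
The first term does not depend on the curve. Differences of score errors are thus differences of training losses, and hence of variational bounds.

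### 2.3 Networks

A *network* is an acyclic graph of affine and ReLU units, and its *size* is its number of nonzero parameters. A denoiser has size $S$ if every $\hat m_t$ is a network of size at most $S$, depending measurably on $t$. A sequence of networks or denoisers is *polynomial* if its sizes are $d^{O(1)}$ and its weights are bounded by $2^{d^{O(1)}}$. A sequence of targets is *samplable* if polynomial networks generate it from uniform bits.

## 3 Transfer and Separation Results

Fix SNR curves $\Gamma,\Gamma'$. The time at which $\Gamma'$ catches up with $\Gamma_t$ is
$$\sigma(t)=\min\{s:\Gamma'_s\succeq\Gamma_t\}.$$
The function $\sigma$ is nondecreasing, with $\sigma(0)=0$ and $\sigma(t)\ge t$. Put $\Psi(R,Q)=\frac12\ln\det(I+RQ)$.

**Definition 3.1.** A *chain* consists of times $0\le t_1\le\dots\le t_J\le T$ and matrices $I\succeq R_0\succeq\dots\succeq R_J=0$. Write $\Phi_j(Q)=\Psi(R_{j-1},Q)-\Psi(R_j,Q)$. The *price* per letter is
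$$\mathcal D(\Gamma\to\Gamma')=\sup_{\text{chains}}\ \sum_{j=1}^J\Big[\Phi_j(\Gamma'_{\sigma(t_j)})-\Phi_j(\Gamma_{t_j})\Big].$$

To interpret this, split a Gaussian letter into independent layers of covariances $R_{j-1}-R_j$. Then $\Phi_j(Q)$ is the information that $Y_Q$ carries about layer $j$, given the earlier layers. In particular, it is nondecreasing in $Q$. The price adds up the information that $\Gamma'$ exposes in excess of $\Gamma$ while it is catching up.

**Theorem 3.2 (Transfer).** Let $\dot\Gamma\preceq\rho I$ and $0<\epsilon\le1$. For every $n$, every normalized target and every denoiser $\hat m$ of size $S$, there is a denoiser
$$\hat m'_s(y)=H(s)y+h(s)+\sum_{l=1}^LB_l(s)\,\hat m_{u_l}\big(C_l(s)y+c_l(s)\big),\qquad L\le \frac{40\rho^2T^3}{\epsilon^3},$$
with $k\times k$ matrices $H,B_l,C_l$, such that
$$\mathcal E_{\Gamma'}(\hat m')\le\mathcal E_\Gamma(\hat m)+n\,\mathcal D(\Gamma\to\Gamma')+\epsilon d.$$
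Its size is $O(L(S+kd))$. In the settings of Theorems 3.3 and 3.5, polynomial sequences are converted into polynomial sequences.

The full price can be incurred even when the first model is essentially exact.

**Theorem 3.3 (Separation).** Suppose that one-way functions exist (Assumption A.1). Fix $k$, two SNR curves $\Gamma,\Gamma'$, and $\epsilon,\alpha>0$. There is a samplable sequence of normalized targets on $\mathbb R^{kn}$, with bounded letters, such that:

1. some polynomial denoiser satisfies $\mathcal E_\Gamma\le n^{-\alpha}$ for all large $n$;
2. every polynomial denoiser satisfies $\mathcal E_{\Gamma'}\ge n\big(\mathcal D(\Gamma\to\Gamma')-\epsilon\big)$ for all large $n$.

For a sequence $\pi$ of normalized targets, let $e_\Gamma(\pi)$ be the infimum of $\limsup_n\mathcal E_\Gamma(\hat m)/n$ over polynomial denoisers. The two theorems give an exact formula.

**Corollary 3.4.** If one-way functions exist, then for every $k$ and every pair of SNR curves,
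$$\sup_\pi\big[e_{\Gamma'}(\pi)-e_\Gamma(\pi)\big]=\mathcal D(\Gamma\to\Gamma').$$

Sharpness does not depend on repeated blocks. Write $\lambda_r$ for the $r$-th largest eigenvalue.

**Theorem 3.5 (General matrices).** Suppose that one-way functions exist. Take $n=1$ and a sequence of pairs of $d\times d$ SNR curves whose derivatives lie between $\rho^{-1}I$ and $\rho I$, with $\rho$ fixed. Assume that there are no outlying eigenvalues: for some $c_0\in(0,1)$,
$$\sup_{t,s}\big[\lambda_1(\Gamma_t-\Gamma'_s)-\lambda_{\lceil d^{c_0}\rceil}(\Gamma_t-\Gamma'_s)\big]\to0.$$
For every $\epsilon>0$ there are samplable normalized targets and a polynomial $\hat m$ such that every polynomial $\hat m'$ satisfies, for all large $d$,
$$\mathcal E_{\Gamma'}(\hat m')\ge\mathcal E_\Gamma(\hat m)+\mathcal D(\Gamma\to\Gamma')-\epsilon d.$$

**Proposition 3.6 (Necessity).** Fix an SNR curve $\Gamma'$, a constant $c>0$ and samplable targets with bounded letters. If every polynomial denoiser has $\mathcal E_{\Gamma'}\ge cn$ for all large $n$, then one-way functions exist.

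The rest of this section presents the tools. The proofs are in Appendices B–E.

### 3.1 Prior Work - Scalar Schedules

For OU and for PBM, $A_u$ is a multiple of the identity that runs from $0$ to $\infty$. Both processes therefore have the curve $\Gamma_t=tI$. At matching times their states differ by a scalar factor. Rescaling the input and output weights turns a score network for one into a score network for the other, with the same size and the same error. This is the argument of Kingma et al. (2021).

Consequently, once time-dependent rescaling is allowed, OU has no advantage over PBM in approximation power. This does not exclude differences caused by parametrization, loss weighting or optimization.

### 3.2 Regularity of the Wiener Filter

For $R,Q\succeq0$, let $\mathsf M(R,Q)=(I+RQ)^{-1}R$. This is the posterior covariance of a $\mathcal N(0,R)$ letter observed at SNR $Q$.

**Lemma 3.7.**

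(a) $\mathsf M$ is nondecreasing in $R$ and nonincreasing in $Q$. Moreover, $\mathsf M(\mathsf M(R,Q),D)=\mathsf M(R,Q+D)$ and $\nabla_Q\Psi=\frac12\mathsf M$.

(b) If $0\preceq P\preceq\mathsf M(R,Q)$, then $P=\mathsf M(R',Q)$ for some $0\preceq R'\preceq R$.

(c) Let $\hat V$ estimate a letter $V$, with error second-moment matrix $P$. Let $W=DV+Z_D$, with $Z_D$ independent of $(V,\hat V)$. Then $\hat V+\mathsf M(P,D)(W-D\hat V)$ has error matrix $\mathsf M(P,D)$.

(d) If $\Gamma_t\preceq Q$, the path $(Y_{\Gamma_u})_{u\le t}$ can be generated from $Y_Q$ as $\Gamma_uQ^+Y_Q$ plus an independent Gaussian process. The noise in $Y_Q-Y_{\Gamma_t}$ is then independent of $X$ and of this path.

By (a) and summation by parts, every chain and every curve satisfy, with $t_0=0$,
$$\sum_{j=1}^J\Phi_j(\Gamma_{t_j})=\frac12\sum_{j=1}^J\int_{t_{j-1}}^{t_j}\operatorname{tr}\big[\mathsf M(R_{j-1},\Gamma_t)\dot\Gamma_t\big]\mathrm dt. \tag{3}$$

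To prove Theorem 3.2, we add noise until the observation lies on $\Gamma$, evaluate the old network, and recover the discarded information with a linear filter. Related renoising steps are used for inverse problems (Bendel et al., 2025). The main point is that, after linear regression on its earlier outputs, *any* denoiser has errors described by a chain. For Bayes estimators, this monotonicity is the single-crossing property (Guo et al., 2011; Bustin et al., 2013).

### 3.3 Soft Covering and Locks

The separation uses two standard facts from wiretap coding (Wyner, 1975; Csiszár, 1996; Hayashi, 2006).

**Lemma 3.8 (Soft covering).** Fix $\eta>0$ and a memoryless channel whose mutual information under the uniform law on its finite input alphabet is $\iota$. There is $c>0$ such that the following holds for large $b$. Let $\mathcal C$ be a list of $N\ge e^{b(\iota+\eta)}$ pairwise independent uniform words of length $b$. If $Y$ is the output for a uniformly chosen word of the list, then $I(\mathcal C;Y)\le e^{-cb}$.

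**Lemma 3.9 (Locks).** Fix $0<\gamma_-<\gamma_+$. For some $c>0$ and all large $b$, there are laws $\mu_0,\mu_1$ on $\{\pm1\}^b$, each uniform on a list whose length is a power of two at most $2^b$, with the following properties. Observe the signs through independent scalar Gaussian channels.

(a) If all SNRs are at least $\gamma_+$, some test identifies the law with error at most $e^{-cb}$.

(b) If all SNRs are at most $\gamma_-$, then under either law the observation is within total variation $e^{-cb}$ of an observation of uniform signs.

(c) Under either law, each sign and each product of two distinct signs has mean at most $e^{-cb}$ in absolute value.

The hard target is a superposition code (Cover, 1972), which is also how Bustin and Shamai (2013) realize extremal MMSE curves. Here the codebooks of layer $j$ are generated from a short key, and the bits of the key are stored in locks. The curve $\Gamma$ can read the key at time $t_j$, before the code becomes statistically visible. The curve $\Gamma'$ cannot read it until nearly $\sigma(t_j)$. Until then, a polynomial network must treat the layer as noise.

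## 4 Explicit Comparisons

The linear denoiser $(I+\Gamma_t)^{-1}y$ has loss at most $\frac d2\ln(1+T)$ on every normalized target. This is the natural scale for the price. The proofs for this section are in Appendix F.

### 4.1 Commuting Schedules

**Proposition 4.1.** If $\Gamma_t=\operatorname{diag}(\gamma_i(t))$ and $\Gamma'_s=\operatorname{diag}(\gamma_i'(s))$, then
$$\mathcal D(\Gamma\to\Gamma')=\frac12\sum_{i=1}^k\int_0^1\sup_{t}\left[\frac{\gamma_i'(\sigma(t))}{1+r\gamma_i'(\sigma(t))}-\frac{\gamma_i(t)}{1+r\gamma_i(t)}\right]\mathrm dr.$$

The pointwise maximization parallels the greedy power allocation of Tse (1997). Let $\tau(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Corollary 4.2.** Compare white noise, $A_u=uI$, with colored noise, $A_u=u\Sigma$, where $\Sigma\succ0$ has eigenvalues $\lambda_i$. Then
$$\mathcal D(\text{white}\to\Sigma)=\frac{\ln(1+T)}2\sum_i\tau\Big(\frac{\lambda_{\max}}{\lambda_i}\Big),\qquad \mathcal D(\Sigma\to\text{white})=\frac{\ln(1+T)}2\sum_i\tau\Big(\frac{\lambda_i}{\lambda_{\min}}\Big).$$
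Between white noise and the autoregressive curve, which raises the $k$ diagonal entries from $0$ to $T$ one at a time, the price is $\frac{k-1}2\ln(1+T)$ in each direction.

For example, noising half of the directions four times faster can gain or lose up to one sixth of $\frac d2\ln(1+T)$, and asymptotically no more.

### 4.2 General Schedules

**Proposition 4.3.**

(a) $\mathcal D(\Gamma\to\Gamma')=0$ if and only if $\Gamma=\Gamma'$.

(b) Suppose that for every $u$ there is $u'$ with $A'_{u'}\preceq A_u\preceq\kappa A'_{u'}$. Then $\mathcal D(\Gamma\to\Gamma')\le\tau(\kappa)\,\frac k2\ln(1+T)$.

Part (b) is a stable form of schedule invariance. By Corollary 4.2, $\tau(\kappa)$ is the best constant that is independent of $k$.

## 5 Conclusion

Given one-way functions, the largest effect of a change of linear forward process on neural score approximation is $\mathcal D$. Processes with the same SNR curve, such as OU and PBM, are equivalent. For any two distinct fixed curves, each beats the other on some target by an amount proportional to the dimension.

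These are worst-case statements about approximating the score. They do not say which schedule suits a given dataset, and they do not cover samplers whose drift is far from the score. For general matrices with a few outlying eigenvalues, Theorem 3.2 still holds, but we do not claim that it is sharp.

## A Assumptions

**Assumption A.1.** There are functions $f_\ell$ on $\{0,1\}^\ell$, computed by polynomial-size circuits, such that every polynomial-size circuit family finds a preimage of $f_\ell(x)$, for uniform $x$, with probability $\ell^{-\omega(1)}$.

We use two published results. Their reductions are black-box, so they apply to circuit families.

**(F1)** (Håstad et al., 1999.) Under Assumption A.1, for every polynomial $p$ there are polynomial-size circuits $\mathsf G:\{0,1\}^\ell\to\{0,1\}^{p(\ell)}$ whose output every polynomial-size circuit family distinguishes from uniform with advantage only $\ell^{-\omega(1)}$.

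**(F2)** (Impagliazzo and Luby, 1989.) Suppose that Assumption A.1 fails. For every polynomial-size family $f_n$ and every polynomial $p$, there are polynomial-size randomized circuits $\mathsf A_n$ such that $(x,f_n(x))$ and $(\mathsf A_n(f_n(x)),f_n(x))$ are within total variation $1/p(n)$ for infinitely many $n$.

We also use the usual translations between networks and circuits.

**(N1)** A polynomial network is $2^{d^{O(1)}}$-Lipschitz. A polynomial-size circuit can therefore evaluate it, and sample its Gaussian inputs, accurately enough to give output error $2^{-d}$ except with probability $2^{-d}$. Thus (F1) applies to polynomially bounded squared errors of such networks. It does so uniformly in time, since the worst time for each $d$ can be hardwired.

**(N2)** Conversely, suppose that a polynomial-size circuit reads a random $y\in[-d,d]^d$ rounded to a grid of mesh $\delta=d^{-O(1)}$. Implement each comparison with a grid point by a ramp of width $\delta^2/d$, made of two ReLUs. For a uniformly shifted grid, all ramps equal $0$ or $1$ except with probability $O(\delta)$. Some fixed shift achieves this on average over time. Boolean gates are implemented by $\mathrm{NAND}(a,b)=1-\mathrm{ReLU}(a+b-1)$, and outputs can be clipped to their known range. This gives a polynomial network.

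## B Regularity Results

*Proof of Lemma 3.7.* For invertible $R$ we have $\mathsf M(R,Q)=(R^{-1}+Q)^{-1}$. Part (a) follows, and extends to singular $R$ by continuity.

For (b), if $P$ is invertible, take $R'=(P^{-1}-Q)^{-1}$. In general, apply this case to $R+\delta I$ and $(1-\delta)P+\delta\mathsf M(R+\delta I,Q)$, and take a limit point as $\delta\downarrow0$.

In (c), the new error is $(I+PD)^{-1}(V-\hat V-PZ_D)$. Its second moment is $(I+PD)^{-1}(P+PDP)(I+DP)^{-1}=\mathsf M(P,D)$.

For (d), construct the noises with independent increments along $\Gamma$ up to time $t$, and then up to $Q$. Since $\Gamma_uQ^+Q=\Gamma_u$,
$$Y_{\Gamma_u}-\Gamma_uQ^+Y_Q=Z_{\Gamma_u}-\Gamma_uQ^+Z_Q.$$
This Gaussian process is uncorrelated with $Z_Q$, so it is independent of $(X,Y_Q)$. ∎

## C Covering Results

*Proof of Lemma 3.8.* Let $p(y)$ be the output density under uniform input. By symmetry of the following bound, suppose that the first word $w_1$ is sent. Put $\imath=\ln[p(Y\mid w_1)/p(Y)]$. Pairwise independence gives $\mathbb E[p(Y\mid w_l)\mid w_1,Y]=p(Y)$ for $l\ne1$. Jensen's inequality then gives, for $0<a\le1$,
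$$I(\mathcal C;Y)=\mathbb E\ln\frac{\sum_lp(Y\mid w_l)}{Np(Y)}\le\mathbb E\ln\Big(1+\frac{e^{\imath}}N\Big)\le\frac{\mathbb Ee^{a\imath}}{aN^a}.$$
The variable $\imath$ is a sum of $b$ independent copies of a variable with mean $\iota$ and finite exponential moments of all orders in $[-1,1]$. Hence $\mathbb Ee^{a\imath}\le e^{ab(\iota+\eta/2)}$ for a small fixed $a$. ∎

*Proof of Lemma 3.9.* By Lemma 2.2(a), the information carried by a uniform sign is strictly increasing in the SNR. Choose $r<r'$ strictly between its values at $\gamma_-$ and $\gamma_+$. Draw two lists of $N$ independent uniform words, where $N\in[e^{rb},2e^{rb})$ is a power of two.

At $\gamma_-$, Lemma 3.8 and Pinsker's inequality make the expected distances in (b) exponentially small. At $\gamma_+$, decode to the unique word with information density above $r'b$, if there is one. The expected error is at most $\mathbb P(\imath\le r'b)+2Ne^{-r'b}$, which is also exponentially small. Fix lists for which the sum of these quantities is at most its mean. Adding noise extends (a) and (b) to the other SNRs.

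For (c), replace each observation at $\gamma_-$ by its sign. This multiplies the means in (c) by fixed positive constants, and the resulting means are exponentially small by (b). Decrease $c$ to absorb the constants. ∎

## D Neural Network Approximation

*Proof of Theorem 3.2.* Set
$$J=\lceil3\rho T/\epsilon\rceil,\qquad N=\lceil9\rho T^2/\epsilon^2\rceil,\qquad \zeta^2=\epsilon/(3T).$$
Let $t_j=jT/J$ and $\Delta_j=\Gamma_{t_j}-\Gamma_{t_{j-1}}$. All error matrices below refer to a uniformly random letter. If $\hat P(u)$ is the error matrix of $\hat m_u$, then $\mathcal L_\Gamma(\hat m)/n=\frac12\int_0^T\operatorname{tr}[\hat P(u)\dot\Gamma_u]\mathrm du$.

**Choosing the times.** Draw $u_{j1},\dots,u_{jN}$ independently and uniformly from $[t_{j-1},t_j]$. Let $\hat\Delta_j=\frac T{JN}\sum_l\dot\Gamma_{u_{jl}}$. Since $\|\dot\Gamma\|_F^2\le\rho k$, the nuclear norm satisfies $\mathbb E\|\Delta_j-\hat\Delta_j\|_*\le k(T/J)\sqrt{\rho/N}$. We can therefore fix the times so that
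$$\frac T{JN}\sum_{j,l}\operatorname{tr}[\hat P(u_{jl})\dot\Gamma_{u_{jl}}]+\sum_j\|\Delta_j-\hat\Delta_j\|_*\le\frac{2\mathcal L_\Gamma(\hat m)}n+\frac{k\epsilon}3. \tag{4}$$

**Extracting a chain.** Define features $F_{jl}=\hat m_{u_{jl}}(Y_{\Gamma_{u_{jl}}})+\zeta\xi_{jl}$, where the $\xi_{jl}$ are independent standard Gaussians. Let $\hat X_j$ be the least-squares linear estimate of a letter of $X$ from the same letter of all $F_{il}$ and $Y_{\Gamma_{t_i}}$ with $i\le j$. Let $P_j$ be its error matrix, with $\hat X_0=0$. Orthogonal projection minimizes the error matrix in the semidefinite order, so
$$I\succeq P_0\succeq P_1\succeq\cdots,\qquad P_j\preceq\hat P(u_{jl})+\zeta^2I,\qquad P_j\preceq\mathsf M(P_{j-1},\Delta_j).$$
The last inequality uses Lemma 3.7(c). Starting from $R_0=P_0$, parts (a) and (b) of that lemma inductively give
$$R_0\succeq\dots\succeq R_{J-1}\succeq0,\qquad P_j=\mathsf M(R_j,\Gamma_{t_j})\quad(j<J).$$
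Set $R_J=0$. By (3),
$$2\sum_j\Phi_j(\Gamma_{t_j})\le\sum_j\operatorname{tr}(P_{j-1}\Delta_j)\le\sum_j\operatorname{tr}(P_j\Delta_j)+\frac{\rho Tk}J.$$
Also $\operatorname{tr}(P_j\Delta_j)\le\operatorname{tr}(P_j\hat\Delta_j)+\|\Delta_j-\hat\Delta_j\|_*$. Combining this with (4) and $P_j\preceq\hat P(u_{jl})+\zeta^2I$ yields
$$\sum_j\Phi_j(\Gamma_{t_j})\le\frac{\mathcal L_\Gamma(\hat m)}n+\frac{k\epsilon}2. \tag{5}$$

**The new denoiser.** Let $\sigma(t_j)\le s<\sigma(t_{j+1})$, with $0\le j<J$. Given $Y_{\Gamma'_s}$, use Lemma 3.7(d) to generate the observations along $\Gamma$ up to $t_j$. Compute $\hat X_j$, and update it with $Y_{\Gamma'_s}-Y_{\Gamma_{t_j}}$ by Lemma 3.7(c). The error matrix becomes
$$\mathsf M(P_j,\Gamma'_s-\Gamma_{t_j})=\mathsf M(R_j,\Gamma'_s).$$
By (3), applied to $\Gamma'$, the loss per letter is $\sum_j\Phi_j(\Gamma'_{\sigma(t_j)})$. Definition 3.1 and (5) bound it by
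$$\mathcal L_\Gamma(\hat m)/n+\mathcal D+k\epsilon/2.$$

**Fixing the noise.** Choose $\Lambda$ such that $\|(\Gamma'_s)^+\|\le\Lambda$ outside a set of times of measure $\epsilon/2$. Output zero on that set, at a cost of at most $k\epsilon/4$ per letter.

Generate all auxiliary noises linearly from one standard Gaussian vector $\xi$. The mean loss per letter is at most $kT/2$. Conditioning on $\|\xi\|^2\le(4T/\epsilon)\mathbb E\|\xi\|^2$ therefore raises it by at most $k\epsilon/4$. Fix a realization whose loss is at most this conditional mean. The resulting denoiser has the stated form with $L=JN$, and (2) gives the error bound.

**Bounding the weights.** The noises $\zeta\xi_{il}$ and the bound $\mathbb E|\hat X_j|^2\le k$ force the regression coefficients of the $F_{il}$ to have norm at most $\sqrt k/\zeta$. Write the rest of $\hat X_j$ as $\sum_iH_i(Y_{\Gamma_{t_i}}-Y_{\Gamma_{t_{i-1}}})$, with $H_i=0$ on $\ker\Delta_i$. Its second moment is at least $\sum_i\operatorname{tr}(H_i\Delta_iH_i^\top)$, and at most $2^{d^{O(1)}}$ when $\hat m$ is polynomial. In the settings of Theorems 3.3 and 3.5, $\Lambda$ and $\|\Delta_i^+\|$ are bounded independently of $d$. All new weights are thus at most $2^{d^{O(1)}}$. ∎

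## E Separation Results

### E.1 Proof of Theorem 3.3

Assume $\epsilon\le1$. Constants may depend on everything except $n$.

**Step 1: layers.** Choose a chain whose value exceeds $\mathcal D-\epsilon/4$. Layers with $t_j=0$ contribute nothing, and we delete them. If no layer remains, the point mass at zero proves the theorem.

With an arbitrarily small change in value, we may assume $R_0\prec I$ and replace $\sigma(t_j)$ by $s_j=(1-\delta)\sigma(t_j)$ for a small $\delta>0$. Set $s_0=t_0=0$ and $t_{J+1}=T$.

Let $q>e^2(1+T)^{k/2}$ be a large power of two. Choose maps $\phi_j:\mathbb F_q\to\mathbb R^k$ that send the uniform law to laws $\nu_j$ close to $\mathcal N(0,R_{j-1}-R_j)$ in $W_2$. Let $\mathsf I_j(Q)$ be the mutual information at SNR $Q$ of a letter with law $\nu_j*\dots*\nu_J$, and let $\mathsf I_{J+1}=0$. By the chain rule,
$$\iota_j(Q)=\mathsf I_j(Q)-\mathsf I_{j+1}(Q)$$
is the information about layer $j$ when the earlier layers are known and the later ones act as noise.

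Mutual information is continuous under this approximation. Indeed,
$$I(V;Y_Q)+\mathrm{KL}(\mathrm{Law}\,Y_Q\,\|\,\mathcal N(0,Q))=\tfrac12\mathbb E\|V\|_Q^2,$$
and both terms on the left are weakly lower semicontinuous. We may thus assume that $\nu_1*\dots*\nu_J$ has second moment $\prec I$ and that
$$\sum_j\big[\iota_j(\Gamma'_{s_j})-\iota_j(\Gamma_{t_j})\big]\ge\mathcal D-\epsilon/2. \tag{6}$$

**Step 2: the target.** Split the letters into blocks of length $b=\lceil C\ln n\rceil$, and set leftover letters to zero. We take $C$ large enough that every bound $e^{-cb}$ below is at most $n^{-\alpha-5}$. Draw independent uniform keys $K_1,\dots,K_J\in\{0,1\}^\ell$, where $\ell=\lceil\sqrt n\rceil$.

*Lock blocks.* Since $s_j<\sigma(t_j)$, there are a unit vector $v_j$ and numbers $\gamma_\pm$ with
$$v_j^\top\Gamma'_{s_j}v_j<\gamma_-<\gamma_+<v_j^\top\Gamma_{t_j}v_j.$$
Observing a letter $\pm v_j$ at SNR $Q$ is equivalent to observing its sign at SNR $v_j^\top Qv_j$. For each bit of $K_j$, fill one block with letters $\pm v_j$. Draw the signs from $\mu_0$ or $\mu_1$ of Lemma 3.9, according to the bit. The locks use $J\ell b=o(n)$ letters.

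*Data blocks.* Put $\eta=\epsilon/(4J)$. Identify $\mathbb F_q^b$ with the field $\mathbb F_{q^b}$. Fix a subset $\mathcal W_j$ of this field whose size $N_j$ is the least power of two above $e^{b(\iota_j(\Gamma_{t_j})+\eta)}$. This is possible because $\iota_j\le\frac k2\ln(1+T)$.

Cut the pseudorandom string $\mathsf G(K_j)$ into one pair $\theta_j=(\theta_j',\theta_j'')\in\mathbb F_{q^b}^2$ for each remaining block. Fill that block with
$$V_1+\dots+V_J,\qquad V_j=\phi_j(\theta'_jw_j+\theta''_j).$$
Here $\phi_j$ acts letter by letter, and $w_j$ is uniform on $\mathcal W_j$, independently for all layers and blocks. For uniform $\theta_j$, the words $\theta'_jw+\theta''_j$ are uniform and pairwise independent.

This target is samplable and has bounded letters. In any one block, $\theta_j$ takes polynomially many values. By (F1), each value has $1+o(1)$ times its uniform probability, uniformly over values and blocks. In particular, the target is normalized for large $n$. Counting the random choices gives
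$$I(X;Y_{TI})\le H(X)\le n\sum_j\iota_j(\Gamma_{t_j})+\frac{n\epsilon}4+o(n). \tag{7}$$

**Step 3: approximation along $\Gamma$.** Fix $0\le j\le J$ and condition on $K_{\le j}$. Define a surrogate target by replacing each layer $i>j$ with independent letters of law $\nu_i$. The locks and the first $j$ layers are unchanged. We compare the two targets at $Q=\Gamma_{t_{j+1}}$.

Condition further on the other keys, the lock letters and the first $j$ layers. These have the same joint law in both models, so by convexity this can only increase the average KL divergence. Both observations are now products over blocks, and their lock blocks agree. A data block contributes a nonnegative function of its parameters $\theta_{j+1},\dots,\theta_J$.

If those parameters were uniform, the mean contribution would be
$$I\Big(\theta_{j+1},\dots,\theta_J;\ Q\sum_{i>j}V_i+Z_Q\Big)\le\sum_{i>j}I\Big(\theta_i;\ Q\sum_{l\ge i}V_l+Z_Q\Big)\le Je^{-cb}.$$
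The first inequality follows from the chain rule, after revealing the earlier layers in each term. The second follows from $Q\preceq\Gamma_{t_i}$ and Lemma 3.8: once their parameters are averaged out, the later layers are memoryless noise.

The actual law of the parameters has density at most $2$ for large $n$. Summing over blocks, the average divergence between the two observations given $K_{\le j}$ is at most $2Jne^{-cb}$.

Let $\tilde m$ be the surrogate's denoiser given $K_{\le j}$. Knowing these keys can only reduce the Bayes error. Applying Lemma 2.2(b) conditionally on them therefore gives
$$\frac12\int_{t_j}^{t_{j+1}}\mathbb E\|X-\tilde m_t\|^2_{\dot\Gamma_t}\mathrm dt\le\frac12\int_{t_j}^{t_{j+1}}\mathbb E\|X-m_t\|^2_{\dot\Gamma_t}\mathrm dt+2Jne^{-cb}. \tag{8}$$

It remains to compute $\tilde m_t$ from the observation alone when $t\ge t_j$. For each bit of $K_{\le j}$, compute its posterior from its lock block by summing over the two lists. By Lemma 3.9(a) and Markov's inequality, all true bits have posterior above $2/3$, except with probability $O(\ell e^{-cb})$. Constant accuracy thus suffices to recover the keys.

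Given these keys, the surrogate is a product over blocks. Each factor has $e^{O(b)}=n^{O(1)}$ atoms $x$, with efficiently computable weights $p_x$. Its denoiser is
$$\frac{\sum_xp_x\,x\,e^{\langle x,y\rangle-\|x\|_{\Gamma_t}^2/2}}{\sum_xp_x\,e^{\langle x,y\rangle-\|x\|_{\Gamma_t}^2/2}}.$$
This expression and the bit posteriors are $b^{O(1)}$-Lipschitz in $(y,\Gamma_t)$, so inverse-polynomial input precision suffices. By (N2), a polynomial denoiser with bounded letters is within $n^{-\alpha-3}$ of $\tilde m_t$, except with time-averaged probability $n^{-\alpha-3}$. Summing (8) over $j$ and using (2) proves part 1.

**Step 4: hardness along $\Gamma'$.** Let $\hat m'$ be polynomial, and fix $s\in(s_{j-1},s_j]$. Put $D=(\dot\Gamma'_s)^{1/2}$. Consider
$$U=\sum_{a\text{ in data blocks}}\big|DX_a-\operatorname{clip}\big(D\hat m'_s(Y_{\Gamma'_s})_a\big)\big|^2,$$
where clip projects onto a fixed cube that contains all possible values of $DX_a$. Then $U=O(n)$ and $U\le\|X-\hat m'_s\|^2_{\dot\Gamma'_s}$.

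We make two replacements.

1. Replace the locks of $K_j,\dots,K_J$ by uniform signs. Since $\Gamma'_s\preceq\Gamma'_{s_i}$ for $i\ge j$, Lemma 3.9(b) applies conditionally on the keys and the data. The joint law of the data and the observation changes by at most $J\ell e^{-cb}$ in total variation.
2. These keys now enter only through $\mathsf G$. Replace their generator outputs by uniform strings. By (F1) and (N1), the change in $\mathbb EU$ is negligible, uniformly in $s$.

The layers $j,\dots,J$ now consist of independent letters, independent of the locks and the earlier layers. Even an estimator that is given the earlier layers incurs, on every data letter, the Bayes error of $\nu_j*\dots*\nu_J$. Integrating over $s$ with Lemma 2.2(a), and summing by parts, gives
$$\mathcal L_{\Gamma'}(\hat m')\ge n\sum_j\big[\mathsf I_j(\Gamma'_{s_j})-\mathsf I_j(\Gamma'_{s_{j-1}})\big]-o(n)=n\sum_j\iota_j(\Gamma'_{s_j})-o(n).$$
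By (2), (6) and (7), $\mathcal E_{\Gamma'}(\hat m')\ge n(\mathcal D-3\epsilon/4)-o(n)$. This proves part 2. ∎

### E.2 Proof of Theorem 3.5

**A bounded number of layers.** Take a nearly optimal chain. Round its times up to the grid $t_j=jT/J$, merging layers with equal times and allowing zero layers. The $\Gamma'$ terms do not decrease. In the integral (3) for $\Gamma$, the error matrix is nonincreasing in time and lies between $0$ and $I$. Rounding bounds the new error matrix by the old one at the preceding grid point. The $\Gamma$ terms therefore increase by at most $\rho Td/(2J)$ in total.

Choose $J$ large and then $\eta\in(0,T/J)$ small, both independent of $d$. Multiply all $R_j$ by $1-\eta$, and put $s_j=\sigma(t_j)-\eta$ and $s_0=0$. Each value of $\Psi$ changes by $O(\rho\eta d)$, so we can ensure
$$\sum_j\big[\Phi_j(\Gamma'_{s_j})-\Phi_j(\Gamma_{t_j})\big]\ge\mathcal D-\epsilon d/2. \tag{9}$$

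**Directions for the locks.** Minimality of $\sigma(t_j)$ gives $\lambda_1(\Gamma_{t_j}-\Gamma'_{\sigma(t_j)})=0$. Hence $\lambda_1(\Gamma_{t_j}-\Gamma'_{s_j})\ge\eta/\rho$. By hypothesis, for large $d$ this difference is at least $\delta=\eta/(2\rho)$ on a subspace of dimension $\lceil d^{c_0}\rceil$.

Take $\ell=\lceil d^{c_0/2}\rceil$ and $b=\lceil C\ln d\rceil$. In each of these subspaces, greedily choose $\lceil2T/\delta\rceil\ell b$ unit vectors. Require all chosen vectors to be mutually orthogonal for each of the $2J+1$ forms $I,\Gamma_{t_i},\Gamma'_{s_i}$. Each choice is subject to only $o(d^{c_0})$ linear constraints, so this is possible.

For each $j$, retain $\ell b$ vectors whose values $v^\top\Gamma'_{s_j}v$ lie in one interval $(x-\delta/2,x]$, with $x$ a positive multiple of $\delta/2$. Store a uniform key $K_j$ in the vectors $\pm v/2$ by Lemma 3.9, with $\gamma_-=x/4$ and $\gamma_+=(x+\delta/2)/4$. Only finitely many pairs $\gamma_\pm$ occur, so we may take $e^{-cb}\le d^{-20}$.

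**The target.** Let $\Pi$ be the orthogonal projection onto the vectors that are orthogonal to all lock directions for all these forms. Its corank is $o(d)$. From $\mathsf G(K_j)$, generate $\xi_j\in[-d,d]^d$ with a circuit that, on uniform bits, samples $\mathcal N(0,I)$ to $W_2$ error $2^{-d}$. Define
$$X=X_{\rm lock}+\Pi\sum_jV_j,\qquad V_j=(R_{j-1}-R_j)^{1/2}\xi_j.$$
By (F1), the second moments of the $\xi_j$ are negligibly close to those of independent standard Gaussians. Together with Lemma 3.9(c) and $R_0\preceq(1-\eta)I$, this shows that $X$ is normalized for large $d$. It also shows that $\mathbb E\|X-\sum_jV_j\|^2=o(d)$.

At each of the matrices $\Gamma_{t_i}$ and $\Gamma'_{s_i}$, orthogonality splits the observation into scalar observations of the lock signs and an observation of $\Pi\sum_jV_j$. The noises of these parts are independent.

**Along $\Gamma$.** For $t\in[t_j,t_{j+1})$, generate $Y_{\Gamma_{t_i}}$ for $i\le j$ by Lemma 3.7(d), and read $K_i$. Compute $V_{\le j}=\sum_{i\le j}V_i$ and output
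$$V_{\le j}+\mathsf M(R_j,\Gamma_t)\big(Y_{\Gamma_t}-\Gamma_tV_{\le j}\big).$$
When the keys are correct, the error of this filter depends only on second moments. Decoding failures contribute $o(d)$. By (3), the loss is $\sum_j\Phi_j(\Gamma_{t_j})+o(d)$. Applying (N2) and fixing the auxiliary noise as in Appendix D gives a polynomial denoiser $\hat m$ with at most this loss.

**Along $\Gamma'$.** Since $\|X_{\rm lock}\|^2=o(d)$, it suffices to bound the error in estimating $\Pi\sum_iV_i$. For $s\in(s_{j-1},s_j]$, make the two replacements of Step 4 above. The clipped statistic is now $O(d^4)$. To remove lock $i$, apply Lemma 3.9(b) at $\Gamma'_{s_i}$, where the observation splits, and then add noise to reach $\Gamma'_s$. Finally, replace the approximate Gaussians by exact ones, which changes the observation negligibly in total variation.

The error is then at least $\operatorname{tr}[\mathsf M(\Pi R_{j-1}\Pi,\Gamma'_s)\dot\Gamma'_s]$. The identity
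$$\mathsf M(R,Q)-\mathsf M(R',Q)=(I+RQ)^{-1}(R-R')(I+QR')^{-1}$$
shows that removing $\Pi$ changes $\mathsf M$ by a matrix of rank $o(d)$. Its norm is at most one, since both values of $\mathsf M$ lie between $0$ and $I$. By (3),
$$\mathcal L_{\Gamma'}(\hat m')\ge\sum_j\Phi_j(\Gamma'_{s_j})-o(d).$$
Now apply (9) and (2). ∎

### E.3 Proof of Proposition 3.6

Suppose that Assumption A.1 fails. Let $f_n$ use its input bits to sample $X$, a uniform time $s$ from a grid of mesh $\Theta(n^{-10})$, and the observation $Y_{\Gamma'_s}$. It outputs $s$ and the observation rounded to mesh $n^{-10}$. Shift the rounding grid as in (N2), so that finite precision changes the rounded value with probability $O(n^{-10})$.

By (F2), for infinitely many $n$ a polynomial-size circuit samples $X$ given this output, with average total variation error $O(n^{-2})$. The average of $n$ runs estimates the conditional mean with mean squared error $O(1)$. The Jacobian of the exact denoiser is a posterior covariance, so it has norm $O(n)$. Rounding therefore changes the conditional mean by $o(1)$.

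At other times, add noise to reach the preceding grid time. This costs $o(1)$ in total, because the Bayes error matrix is nonincreasing. Where $\|(\Gamma'_s)^+\|>n$, output zero, at a cost of $o(n)$. Applying (N2) and fixing the randomness gives a polynomial denoiser with $\mathcal E_{\Gamma'}=o(n)$ along an infinite sequence. This is a contradiction. ∎

## F Evaluating the Price

*Proof of Proposition 4.1.* Fix $i$, and write $a_t=\gamma_i(t)$ and $b_t=\gamma'_i(\sigma(t))$. The expression in brackets is
$$h(r,t)=\frac{b_t-a_t}{(1+ra_t)(1+rb_t)}.$$

For the lower bound, first restrict $t$ to a finite set. Both $a_t$ and $b_t$ are nondecreasing. For $t<t'$ with $b_t>a_t$, the ratio $h(r,t')/h(r,t)$ is therefore nonincreasing in $r$. It follows that the largest maximizer is a nonincreasing step function of $r$. Its steps define a scalar chain of value $\frac12\int_0^1\max_th(r,t)\mathrm dr$. The chains of the $k$ coordinates merge into a diagonal chain, and their values add. Now enlarge the finite set so that the pairs $(a_t,b_t)$ become dense among all such pairs, and apply monotone convergence.

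For the upper bound, take any chain. Let
$$R(t)=R_{\#\{j:t_j\le t\}},\qquad R'(s)=R_{\#\{j:\sigma(t_j)\le s\}}.$$
For diagonal $Q$, put $g(R,Q)=1/\mathsf M(R,Q)_{ii}-Q_{ii}$. When $R$ is invertible,
$$g(R,Q)=\min_{v_i=1}\Big[v^\top R^{-1}v+\sum_{l\ne i}Q_{ll}v_l^2\Big].$$
Thus $g\in[1,\infty]$ is nonincreasing in $R$ and nondecreasing in $Q$. By continuity, this also holds for singular $R$. Write $g_t=g(R(t),\Gamma_t)$ and $g'_s=g(R'(s),\Gamma'_s)$. Then $g_t$ is nondecreasing, and $g'_s\ge g_t$ whenever $s\ge\sigma(t)$.

By (3), coordinate $i$ contributes half of
$$\int_0^T\frac{\mathrm d\gamma'_i(s)}{g'_s+\gamma_i'(s)}-\int_0^T\frac{\mathrm d\gamma_i(t)}{g_t+\gamma_i(t)}.$$
Insert $\frac1{g+\gamma}=\int_0^1\mathbf 1\{rg<1\}(1+r\gamma)^{-2}\mathrm dr$. Fix $r$, and let $t_*=\sup\{t:rg_t<1\}$, with $\sup\emptyset=0$. The second inner integral equals $a_{t_*}/(1+ra_{t_*})$. The first is at most $b_t/(1+rb_t)$ for every $t>t_*$, and also for $t=T$. Let $t\downarrow t_*$, or take $t=T$ if $t_*=T$. Since $a_t$ is continuous, the difference is at most $\sup_th(r,t)$. ∎

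*Proof of Corollary 4.2.* Differentiation gives
$$\sup_{x\ge0}\Big[\frac1{1+x}-\frac1{1+\kappa x}\Big]=\tau(\kappa), \tag{10}$$
with the maximum at $x=\kappa^{-1/2}$. The colored process catches up with white noise $aI$ when its own noise is $a\Sigma/\lambda_{\max}$. The supremum in Proposition 4.1 is therefore
$$\sup_{a\ge0}\Big[\frac1{r+T^{-1}+a\lambda_i/\lambda_{\max}}-\frac1{r+T^{-1}+a}\Big]=\frac{\tau(\lambda_{\max}/\lambda_i)}{r+T^{-1}}.$$
Integrating over $r$ gives the first formula. White noise catches up with $u\Sigma$ at $u\lambda_{\min}I$, which gives the second.

For the autoregressive curve, in either direction, the supremum is $T/(1+rT)$ for $k-1$ coordinates and zero for the remaining one. ∎

*Proof of Proposition 4.3.* (a) If the curves agree, then $\sigma(t)=t$ and the price is zero. If $\Gamma_t\ne\Gamma'_t$ for some $t$, comparing traces shows that $\Gamma'_{\sigma(t)}\ne\Gamma_t$. The one-layer chain with $R_0=I$ and $t_1=t$ then has positive value.

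(b) Layers with $t_j=0$ contribute nothing. Otherwise, write $\Gamma_{t_j}=(T^{-1}I+A)^{-1}$, and take $A'$ on the second process with $A'\preceq A\preceq\kappa A'$. Then $\Gamma'_{\sigma(t_j)}\preceq(T^{-1}I+A')^{-1}$.

With $S=R+T^{-1}I$, we have $\nabla_R\Psi(R,(T^{-1}I+A)^{-1})=\frac12(S+A)^{-1}$. Applying (10) to the eigenvalues of $S^{-1/2}A'S^{-1/2}$ gives
$$(S+A')^{-1}-(S+A)^{-1}\preceq(S+A')^{-1}-(S+\kappa A')^{-1}\preceq\tau(\kappa)S^{-1}.$$
Integrating along the segment from $R_j$ to $R_{j-1}$ bounds the contribution of layer $j$ by $\tau(\kappa)\Phi_j(TI)$. These bounds sum to $\tau(\kappa)\Psi(R_0,TI)\le\tau(\kappa)\frac k2\ln(1+T)$. ∎
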